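\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}


\begin{document}

\title{A gap theorem for decision trees\\ with a bounded number of hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decision trees over arbitrary infinite binary information systems. The trees use attributes (membership queries) and hypotheses (equivalence queries), and we count the two kinds of queries separately. For every fixed $k$, we prove that if at most $k$ hypotheses are allowed, then the worst-case number of attribute queries for problems with $n$ attributes is $O(1)$, $\Theta(\log n)$, or $\Omega(n^{1/(k+1)})$. The exponent is optimal, and the polynomial lower bound also holds for randomized trees. The result is valid whether the trees may query only the attributes of the problem or all attributes of the system. Thus every system has a rank, possibly infinite: the exact number of hypotheses at which the number of attribute queries falls from polynomial to at most logarithmic. For systems of infinite rank and finite VC dimension, we find the required number of hypotheses, up to a constant factor, for every budget of attribute queries. We also treat proper hypotheses and obtain an infinite hierarchy of complexity classes.
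\end{abstract}

\section{Introduction}

Test theory \cite{Chegis58} and exact learning \cite{Angluin88} describe the same process in different languages. There is an unknown element of a set $A$, and we must find the values that $n$ given two-valued functions (attributes) take on it. We may ask for the value of one attribute. We may also propose all $n$ values at once and receive either a confirmation or a counterexample. A query of the second kind is called a hypothesis. In the language of learning, $A$ is a concept class, the $n$ attributes are a pool of unlabeled points, and the two queries are membership and equivalence queries.

Moshkov \cite{MoshkovEL,MoshkovFam} classified infinite binary information systems by the growth of the total number of queries. In that classification, hypotheses are either forbidden or as cheap as attributes. However, answering a hypothesis may require inspecting all $n$ values, so it is natural to use as few of them as possible. Sometimes very few are enough. Labeling $n$ points by an unknown interval takes $n$ attribute queries, but one counterexample reduces this number to $O(\log n)$ \cite{Dasgupta05,Beygelzimer16}. We ask what $k$ hypotheses can achieve in an arbitrary system.

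Our answer is that, for every $k$, the number of attribute queries is either $O(\log n)$ or $\Omega(n^{1/(k+1)})$. This holds in both standard approaches of test theory:
\begin{itemize}
\item the \emph{local} approach, where only the attributes of the problem may be queried;
\item the \emph{global} approach, where any attribute of the system may be queried.
\end{itemize}
It also holds for every monotone rule between them. The gap comes from a self-improvement theorem. If the polynomial lower bound fails for a \emph{single} problem size, then problems of all sizes can be solved with the \emph{same} number of hypotheses and $O(\log n)$ attribute queries. We call the least such number of hypotheses the rank of the system. For example, unions of $\rho$ intervals have rank $\rho$, while wedges in the plane have infinite rank even if every point of the plane may be queried.

The closest earlier gap theorems concern $k=0$. In the local approach, the depth is then logarithmic or linear \cite{Moshkov05,MoshkovEL}. In active learning, this dichotomy is governed by the star number of Hanneke and Yang \cite{Hanneke15}, and for comparison queries by the inference dimension of Kane et al.\ \cite{Kane17}. In the global approach, Moshkov proved that the depth is linear or $O((\log n)^{1+\varepsilon})$ for every $\varepsilon>0$ \cite{Moshkov05,MoshkovTS}. Wang and Dughmi \cite{Wang26} recently studied this setting under the name of query synthesis.

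Bshouty et al.\ \cite{Bshouty96} studied how few equivalence queries suffice when polynomially many membership queries are allowed, and obtained tight bounds for several particular classes. Beygelzimer et al.\ \cite{Beygelzimer16} and Bressan et al.\ \cite{Bressan22} showed that related search and seed queries can save exponentially many labels.

Our algorithm tests each hypothesis with a few attribute queries before asking it. Replacing a hypothesis by attribute queries is an idea of \cite{Moshkov83,Hegedus95,Hellerstein96}. The hypotheses are those of Littlestone's algorithm \cite{Littlestone88}. To find the tests, we use double sampling \cite{Vapnik71} and the familiar combination of linear programming duality with $\varepsilon$-nets (see, for example, \cite{Alon92}). The new ingredient is a recursive obstruction, which we call a tower. Its height measures the number of hypotheses that cannot be replaced.

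Sections \ref{S2} and \ref{S3} contain definitions and known results. Section \ref{S4} states the new results, Sections \ref{S5}--\ref{S8} prove them, and Section \ref{S9} concludes.

\section{Basic Notions}\label{S2}

A \emph{binary information system} is a pair $U=(A,F)$, where $A$ is a nonempty set and $F$ is a set of functions $A\to\{0,1\}$ called \emph{attributes}. It is \emph{infinite} if both $A$ and $F$ are infinite. For $V\subseteq A$, $f\in F$, and $\gamma\in\{0,1\}$, put $V(f,\gamma)=\{a\in V:f(a)=\gamma\}$ and $\lnot\gamma=1-\gamma$. Logarithms are binary unless written as $\ln$.

A \emph{problem} is a finite nonempty set $Z\subseteq F$. Its solution for $a\in A$ is the map $Z(a)$ that sends $f\in Z$ to $f(a)$. A \emph{hypothesis} over $Z$ is any map $\sigma:Z\to\{0,1\}$. It is \emph{proper} if $\sigma=Z(a)$ for some $a\in A$.

An \emph{access rule} $Q$ assigns to each problem $Z$ a set $Q(Z)$ with $Z\subseteq Q(Z)\subseteq F$, in such a way that $R\subseteq Z$ implies $Q(R)\subseteq Q(Z)$. The \emph{local} rule is $Q(Z)=Z$, and the \emph{global} rule is $Q(Z)=F$. We fix an arbitrary access rule and omit it from the notation.

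A \emph{decision tree over} $Z$ is a finite rooted tree with three kinds of nodes.
\begin{itemize}
\item An attribute query is labeled with some $g\in Q(Z)$. Its outgoing edges carry the answers $g=0$ and $g=1$.
\item A hypothesis query is labeled with a hypothesis $\sigma$ over $Z$. One outgoing edge carries the confirmation, that is, all equations $f=\sigma(f)$, $f\in Z$. For each $f\in Z$, another edge carries the counterexample $f=\lnot\sigma(f)$.
\item A terminal node is labeled with a map $Z\to\{0,1\}$.
\end{itemize}
A \emph{complete path} goes from the root to a terminal node. The tree is \emph{correct for} $a$ if every complete path whose answers are true for $a$ ends with the label $Z(a)$. It \emph{solves} $Z$ if it is correct for all $a\in A$. It is a $(k,q)$-\emph{tree} if each complete path has at most $k$ hypotheses and at most $q$ attribute queries.

We study two functions of Shannon type:
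\begin{align*}
m_U(n,k)&=\min\{q:\text{every problem with at most $n$ attributes is solved by a $(k,q)$-tree}\},\\
e_U(n,q)&=\min\{k:m_U(n,k)\le q\}.
\end{align*}
Both are at most $n$. The \emph{rank} $\rho(U)$ is the least $k\ge0$ for which $m_U(n,k)=O(\log n)$. If there is no such $k$, then $\rho(U)=\infty$.

We need three dimensions, none of which depends on $Q$. A set of attributes is \emph{independent} if every assignment of values to them is realized by an element of $A$. Let $I(U)$ be the supremum of the sizes of finite independent sets. This is the VC dimension of $A$ as a concept class. Dually, let $I^*(U)$ be the supremum of the sizes of finite sets $B\subseteq A$ such that every map $B\to\{0,1\}$ is the restriction of an attribute.

An $\ell$-\emph{complete tree} over $(V,G)$, where $V\subseteq A$ and $G\subseteq F$, is a binary tree of queries to attributes from $G$ in which every complete path has length $\ell$ and is followed by some element of $V$. Let $L(V,G)$ be the supremum of such $\ell$, with $L(\emptyset,G)=-1$. The number $L(U)=L(A,F)$ is the Littlestone dimension. Clearly $I(U)\le L(U)$.

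As in \cite{MoshkovEL}, we consider three sets of infinite systems. The set $\mathcal D$ consists of those with $I(U)<\infty$, and $\mathcal C\subseteq\mathcal D$ of those with $L(U)<\infty$. (In \cite{MoshkovEL}, $\mathcal C$ is defined through $k$-information systems. By induction on $k$, these are the systems with $L(U)=k$.) The set $\mathcal I$ consists of the systems for which there is a constant $c$ such that every inconsistent finite set of equations $f=\gamma$ contains an inconsistent subset of size at most $c$.

\section{Previous Results}\label{S3}

We first recall what is known when hypotheses are forbidden or unrestricted.

\begin{theorem}[\cite{MoshkovEL}]\label{Tlocal}
Let $U$ be an infinite binary information system with the local rule. Then either $m_U(n,0)=\Theta(\log n)$ or $m_U(n,0)=n$ for all $n$. The function $e_U(n,0)$ is $O(1)$ if $U\in\mathcal C$, is $\Theta(\log n)$ if $U\in\mathcal D\setminus\mathcal C$, and equals $n$ if $U\notin\mathcal D$.
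\end{theorem}

\begin{theorem}[{\cite[Proposition 1]{MoshkovTS}}]\label{Tglobal}
Let $U$ be an infinite binary information system with the global rule. Then either $m_U(n,0)=n$ for all $n$, or $m_U(n,0)\ge\log(n+1)$ and $m_U(n,0)=O((\log n)^{1+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

Besides the minimax theorem for finite games, we use the following standard facts.

\begin{itemize}
\item[(F1)] Any $N$ attributes take at most $(N+1)^{I(U)}$ tuples of values on $A$. The attributes have at most $(N+1)^{I^*(U)}$ different restrictions to any $N$ elements \cite{Sauer72,Shelah72}. If $I(U)$ is finite, then $I^*(U)<2^{I(U)+1}$ \cite{Assouad83}.

\item[(F2)] Consider a family of events of VC dimension at most $d$ in a finite probability space, where $d\ge1$, and let $0<\varepsilon\le1/2$. Some set of $O((d/\varepsilon)\log(1/\varepsilon))$ points meets every event of the family that has probability at least $\varepsilon$ \cite{Haussler87,Blumer89}.

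\item[(F3)] In the same setting, there is a multiset of points, of size bounded in terms of $d$ and $\varepsilon$, in which the frequency of each event of the family differs from its probability by less than $\varepsilon$ \cite{Vapnik71}.
\end{itemize}

\section{Main Results}\label{S4}

All statements in this section hold for every access rule. The first is the gap theorem.

\begin{theorem}\label{Tgap}
Let $U$ be an infinite binary information system and $k\ge0$ a fixed integer.

(a) If $k\ge\rho(U)$ and $U\in\mathcal C$, then $m_U(n,k)=O(1)$.

(b) If $k\ge\rho(U)$ and $U\notin\mathcal C$, then $m_U(n,k)=\Theta(\log n)$.

(c) If $k<\rho(U)$ and $U\in\mathcal D$, then for every $n$,
\[
m_U(n,k)\ge\left\lfloor\frac{n^{1/(k+1)}}{6I^*(U)}\right\rfloor .
\]

(d) If $U\notin\mathcal D$, then $\rho(U)=\infty$ and $m_U(n,k)=\Theta(n)$.
\end{theorem}

Thus a bound $o(\sqrt n)$ with one hypothesis already implies a bound $O(\log n)$ with one hypothesis. The same is true of $o(n^{1/3})$ with two hypotheses, and so on. The case $k=0$ shows that $\varepsilon$ can be removed from Theorem \ref{Tglobal}.

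The gap follows from a statement about individual problems, which also applies to finite systems. For $t\in\mathbb N$, the $t$-\emph{cost} of a path is the number of its hypotheses plus $1/t$ times the number of its attribute queries. The $t$-cost of a tree is the maximum $t$-cost of its complete paths.

\begin{theorem}\label{Tself}
Let $d,D,j,t\in\mathbb N$ and $r=2(2Dt+1)^j$. Let $Z$ be a problem with $n$ attributes over a system $U$ with $I(U)\le d$ and $I^*(U)\le D$. Suppose that every problem $R\subseteq Z$ with $|R|\le r$ is solved by a tree of $t$-cost less than $j$. Then $Z$ is solved by a $(j-1,q)$-tree with
\[
q\le c\,d\,r^3\min\{L(U)+1,\ dr\log(n+1)\},
\]
where $c$ is an absolute constant.
\end{theorem}

Next we fix the budget of attribute queries and count hypotheses.

\begin{theorem}\label{Ttrade}
Let $U$ be an infinite binary information system of rank $\rho$, and let $n\ge2$.

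(a) If $1\le\rho<\infty$, then there are constants $c_1,c_2>0$ such that $e_U(n,q)=\rho$ whenever $c_1\log n\le q\le c_2n^{1/\rho}$.

(b) If $\rho=\infty$ and $U\in\mathcal D$, then, uniformly for $0\le q\le n$,
\[
e_U(n,q)+1=\Theta\left(\frac{\log n}{\log(2+q/\log n)}\right).
\]

(c) If $U\notin\mathcal D$, then $e_U(n,q)=\Theta(n)$ for $q\le n/3$.
\end{theorem}

This gives a second gap. If $O(\log n)$ attribute queries and $o(\log n)$ hypotheses suffice, then so do $O(\log n)$ attribute queries and a constant number of hypotheses.

Randomization does not lower the rank. A \emph{teacher} for $a\in A$ assigns to each sequence of at most $k$ hypotheses an answer to the last one that is true for $a$. A \emph{randomized $(k,q)$-tree} is a finitely supported distribution on $(k,q)$-trees over $Z$. It solves $Z$ if, for every $a$ and every teacher for $a$, it outputs $Z(a)$ with probability at least $2/3$.

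\begin{theorem}\label{Trand}
Let $U\in\mathcal D$, $k<\rho(U)$, and $q\ge0$. Some problem with at most $(12I^*(U)(q+k+1))^{k+1}$ attributes is not solved by any randomized $(k,q)$-tree.
\end{theorem}

The restriction to proper hypotheses contributes one separate term. Define $m_U^{p}(n,k)$ in the same way as $m_U(n,k)$, but with proper hypotheses only. Let $\kappa_U(n)$ be the least $q$ with the following property: for every problem $Z$ with $|Z|\le n$ and every hypothesis over $Z$ that is not proper, $q$ adaptive queries to attributes from $Q(Z)$ always suffice to find a counterexample to it.

\begin{theorem}\label{Tproper}
For every infinite binary information system $U$ and all $n$ and $k$,
\[
\max\{m_U(n,k),\ \kappa_U(n)-k\}\le m_U^p(n,k)\le m_U(n,k)+k\,\kappa_U(n).
\]
If $U\in\mathcal I$, then Theorem \ref{Tgap} holds for $m_U^p$ with the same rank.
\end{theorem}

Table \ref{tab} divides infinite systems into complexity classes. The columns $\mathcal D$ and $\mathcal C$ indicate membership in these sets. The remaining columns summarize Theorems \ref{Tgap} and \ref{Ttrade} for large $n$.

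\begin{table}[h]
\caption{Complexity classes of infinite binary information systems}\label{tab}
\centering
\medskip
\begin{tabular}{|l|cc|lll|}
\hline
Rank $\rho$ & $\mathcal D$ & $\mathcal C$ & $m_U(n,k)$, $k<\rho$ & $m_U(n,k)$, $k\ge\rho$ & $e_U(n,\lfloor\log^2n\rfloor)$\\ \hline
$1,2,\ldots$ & 1 & 1 & $\Omega(n^{1/(k+1)})$ & $O(1)$ & $\rho$\\
$0,1,\ldots$ & 1 & 0 & $\Omega(n^{1/(k+1)})$ & $\Theta(\log n)$ & $\rho$\\
$\infty$ & 1 & 0 & $\Omega(n^{1/(k+1)})$ & -- & $\Theta(\log n/\log\log n)$\\
$\infty$ & 0 & 0 & $\Theta(n)$ & -- & $\Theta(n)$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{Tclasses}
Every infinite binary information system belongs to one row of Table \ref{tab}. Every row is realized with each rank listed in it. For every $k\ge0$, the set $\mathcal D$ contains a system of rank $k+1$ with $m_U(n,k)=\Theta(n^{1/(k+1)})$ and a system of rank $k+1$ with $m_U(n,k)=\Theta(n)$.
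\end{theorem}

\section{Proof of Theorem \ref{Tself}}\label{S5}

Fix $s,t\in\mathbb N$, put $b=st+1$, and write $[b]=\{1,\ldots,b\}$. Let $Z$ be a problem and $G$ a finite set with $Z\subseteq G\subseteq F$. We define \emph{towers over} $(Z,G)$ \emph{in} a set $V\subseteq A$ by induction.

A $0$-tower is one element of $V$. An $(i+1)$-tower consists of $i$-towers $B_1,\ldots,B_b$ in $V$, a map $\delta:G\to\{0,1\}$ called the \emph{center}, and attributes $f_1,\ldots,f_b\in Z$ called the \emph{top marks}. Two conditions must hold.
\begin{itemize}
\item[(T1)] For each $g\in G$, there are at most $s$ indices $l$ such that $g$ differs from $\delta(g)$ on some element of $B_l$. We call these indices \emph{exceptional for} $g$.
\item[(T2)] For each $l$, the attribute $f_l$ equals $\lnot\delta(f_l)$ on every element of $B_l$.
\end{itemize}
The elements of this tower are the elements of $B_1,\ldots,B_b$. Its \emph{marks} are its top marks together with all marks of $B_1,\ldots,B_b$. An $i$-tower has at most $b^i$ elements and at most $b+\cdots+b^i\le2b^i$ marks.

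We show that a tower makes a small problem hard, and that the absence of towers makes the whole problem easy.

\begin{lemma}\label{Ladv}
Let $B$ be an $i$-tower over $(Z,G)$ whose marks belong to a problem $R\subseteq Z$. Let $\Gamma$ be a decision tree over $R$ that queries only attributes from $G$ and is correct for all elements of $B$. Then the $t$-cost of $\Gamma$ is at least $i$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. Let $i\ge1$, and let $B$ have parts $B_l$, center $\delta$, and top marks $f_l$. We walk down from the root of $\Gamma$. We keep a set $J\subseteq[b]$, initially $[b]$, such that all answers so far are true for all elements of all $B_l$ with $l\in J$.

At an attribute $g$, we take the answer $g=\delta(g)$ and delete from $J$ the indices exceptional for $g$. At a hypothesis $\sigma$, there are two cases. If $\sigma(f)\ne\delta(f)$ for some top mark $f$, we take the counterexample $f=\delta(f)$ and delete the indices exceptional for $f$. Otherwise we choose $l\in J$, take the counterexample $f_l=\lnot\delta(f_l)$, and set $J=\{l\}$, as (T2) allows.

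We stop after the first hypothesis or after the $t$th attribute query, whichever comes first. There are at most $t$ steps and $b=st+1$, so $J$ stays nonempty.

Suppose that we meet a terminal node before stopping. Then $|J|\ge b-s(t-1)=s+1$. Take $l\in J$. By (T1), some $l'\in J$ is not exceptional for $f_l$. The attribute $f_l\in R$ then has different values on $B_l$ and $B_{l'}$, although the elements of both reach the same terminal node. This contradicts correctness.

Hence the walk has $t$-cost at least $1$. The subtree at its end is correct for the elements of $B_l$ for any $l\in J$. By induction, this subtree has $t$-cost at least $i-1$.
\end{proof}

For the rest of this section, assume that $I(U)\le d$ and $I^*(U)\le D$. Fix $j\in\mathbb N$ and put
\[
s=2D,\qquad r=2b^j,\qquad w=b^{j-1},\qquad N=8wb^2,\qquad \eta=\frac1{2N}.
\]
Given $\delta:G\to\{0,1\}$, we say that $g\in G$ \emph{hits} a tower if $g$ differs from $\delta(g)$ on at least one of its elements.

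\begin{lemma}\label{Lsample}
Let $0\le i<j$ and $\delta:G\to\{0,1\}$. Let $\mu$ be a finitely supported distribution on $i$-towers such that each $g\in G$ hits a random tower with probability at most $\eta$. Then there is a sequence $B_1,\ldots,B_b$ in the support of $\mu$ such that each $g\in G$ hits at most $s$ of its terms.
\end{lemma}

\begin{proof}
Draw $B_1,\ldots,B_N$ independently from $\mu$, and put $E_g=\{l:g\text{ hits }B_l\}$. Let $p$ be the probability that $|E_g\cap[b]|>s$ for some $g$. We must show that $p<1$.

Given $B_1,\ldots,B_b$ for which such a $g$ exists, fix one. It hits one of the remaining towers with probability at most $N\eta=1/2$. Therefore
\[
p\le2\Pr[\text{there is } g\in G \text{ with } |E_g|>s \text{ and } E_g\subseteq[b]].
\]
A uniformly random permutation of the sample does not change its distribution. So we may fix the sample and bound the last probability over the permutation.

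The set $E_g$ is determined by $\delta(g)$ and by the restriction of $g$ to at most $Nw$ elements. By (F1), there are at most $2(2Nw)^D$ different sets $E_g$. A fixed set of more than $s$ positions is mapped into $[b]$ with probability at most $(b/N)^{s+1}$. Hence
\[
p\le4(2Nw)^D\left(\frac bN\right)^{2D+1}=\frac{4b}{N}\left(\frac{2wb^2}{N}\right)^D<1.\qedhere
\]
\end{proof}

The next lemma provides a short test for any proposed hypothesis. If the test is passed, then every possible counterexample lowers our bound on the height of towers.

\begin{lemma}\label{Ltest}
Let $0\le i<j$, and let $V\subseteq A$ be a finite set containing no $(i+1)$-tower over $(Z,G)$. For every $\delta:G\to\{0,1\}$, there is a set $T\subseteq G$ of size $O(dr^3)$ with the following property. Put
\[
V'=\{a\in V:g(a)=\delta(g)\text{ for all }g\in T\}.
\]
Then, for each $f\in Z$, the set $V'(f,\lnot\delta(f))$ contains no $i$-tower.
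\end{lemma}

\begin{proof}
Let $\mathcal B$ be the finite set of all $i$-towers that lie in $V(f,\lnot\delta(f))$ for at least one $f\in Z$. It suffices to find a set $T$ such that each tower in $\mathcal B$ is hit by an attribute from $T$. We may assume that $\mathcal B\ne\emptyset$.

For every distribution on $\mathcal B$, some $g\in G$ hits a random tower with probability greater than $\eta$. Otherwise Lemma \ref{Lsample} gives $B_1,\ldots,B_b\in\mathcal B$ satisfying (T1) with center $\delta$. The definition of $\mathcal B$ supplies marks satisfying (T2), and we obtain an $(i+1)$-tower in $V$.

By the minimax theorem, there is a distribution $\nu$ on $G$ such that each tower in $\mathcal B$ is hit with probability at least $\eta$. For $a\in A$, put $G_a=\{g\in G:g(a)\ne\delta(g)\}$. A tower in $\mathcal B$ has at most $w$ elements, so it has an element $a$ with
\[
\nu(G_a)\ge\frac\eta w=\frac1{4r^2}.
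\]
A subset of $G$ shattered by the sets $G_a$ is independent. Hence these sets form a family of VC dimension at most $d$. By (F2), some set $T$ of size $O(dr^2\log r)$ meets every $G_a$ of probability at least $1/(4r^2)$. This set hits all towers in $\mathcal B$.
\end{proof}

\begin{lemma}\label{Lalg}
Let $Z\subseteq G\subseteq Q(Z)$, where $G$ is finite, and suppose that $A$ contains no $j$-tower over $(Z,G)$. Then $Z$ is solved by a $(j-1,q)$-tree with $q=O(dr^3(L(A,G)+1))$. Moreover,
\[
L(A,G)\le\min\{L(U),\ d\log(|G|+1)\}.
\]
\end{lemma}

\begin{proof}
An $\ell$-complete tree over $(A,G)$ yields $2^\ell$ different tuples of values of $G$, so the last inequality follows from (F1). Our tree will depend only on the values of attributes from $G$. We may therefore keep one element for each such tuple and assume that $A$ is finite.

The tree works in rounds. It maintains a set $V$ containing the unknown element and a number $i$ such that $V$ contains no $(i+1)$-tower. Initially $V=A$ and $i=j-1$. A branch on which $V$ becomes empty ends at once.

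At the start of a round, choose $\delta:G\to\{0,1\}$ so that
\begin{equation}\label{Esoa}
L(V(g,\lnot\delta(g)),G)<L(V,G)\qquad\text{for all }g\in G.
\end{equation}
This is possible because two $\ell$-complete trees over $V(g,0)$ and $V(g,1)$ combine into an $(\ell+1)$-complete tree over $V$. Take $T$ and $V'$ from Lemma \ref{Ltest}, and query all attributes from $T$. There are three cases.
\begin{itemize}
\item Some $g\in T$ has the value $\lnot\delta(g)$. Replace $V$ by $V(g,\lnot\delta(g))$ and keep $i$.
\item All answers agree with $\delta$, and $i=0$. The unknown element lies in $V'$. The sets $V'(f,\lnot\delta(f))$, $f\in Z$, contain no $0$-tower, so they are empty. Output the restriction $\delta|_Z$.
\item All answers agree with $\delta$, and $i>0$. Ask the hypothesis $\delta|_Z$, and output it if it is confirmed. If the answer is $f=\lnot\delta(f)$, replace $V$ by $V'(f,\lnot\delta(f))$ and $i$ by $i-1$. Lemma \ref{Ltest} preserves the invariant.
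\end{itemize}
A hypothesis is asked only when $i>0$, and it either ends the work or decreases $i$. So there are at most $j-1$ hypotheses. By \eqref{Esoa}, every round except the last decreases $L(V,G)$. So there are at most $L(A,G)+1$ rounds, each with $O(dr^3)$ attribute queries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tself}]
If $n\le r$, we query all attributes from $Z$. Let $n>r$. For each problem $R\subseteq Z$ with $|R|\le r$, fix a tree $\Gamma_R$ of $t$-cost less than $j$ that solves it. Let $G$ consist of $Z$ and all attributes queried in these trees. Since $Q$ is monotone, $G\subseteq Q(Z)$.

There is no $j$-tower over $(Z,G)$. Indeed, the set $R$ of marks of such a tower would have at most $r$ members, and $\Gamma_R$ would contradict Lemma \ref{Ladv}.

There are at most $n^r$ trees $\Gamma_R$. Each has depth less than $jt\le b^j\le r$, and each of its nodes has at most $r+1\le n$ children. Thus each has at most $n^r$ query nodes, and $|G|+1\le n^{2r}+n+1\le n^{3r}$. The theorem now follows from Lemma \ref{Lalg}.
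\end{proof}

For the local rule and $U\in\mathcal D$, Lemmas \ref{Ladv} and \ref{Lalg} describe the rank without reference to algorithms: $\rho(U)\ge j$ if and only if, for every $t$, there is a $j$-tower over $(Z,Z)$ for some problem $Z$. Towers of height one play the role of the stars in \cite{Hanneke15}.

\section{Proofs of Theorems \ref{Tgap} and \ref{Ttrade}}\label{S6}

We begin with two lower bounds. For $U\in\mathcal D$, write $d=I(U)$ and $D=I^*(U)$. Both are positive because $U$ is infinite, and $D$ is finite by (F1).

\begin{lemma}\label{Llower}
Let $U\in\mathcal D$, and let $k$ and $j$ be integers with $0\le k<j\le\rho(U)$. Then, for all $n$,
\[
m_U(n,k)\ge(j-k)\left\lfloor\frac{n^{1/j}}{6D}\right\rfloor .
\]
\end{lemma}

\begin{proof}
Put $t=\lfloor n^{1/j}/(6D)\rfloor$. We may assume that $t\ge1$. Then $2(2Dt+1)^j\le(6Dt)^j\le n$. If $m_U(n,k)<(j-k)t$, then every problem with at most $n$ attributes is solved by a tree of $t$-cost less than $j$. Theorem \ref{Tself} then applies to every problem over $U$ and gives $\rho(U)\le j-1$, a contradiction.
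\end{proof}

The second bound is due to Auer and Long \cite{Auer99}. We include a proof in our notation.

\begin{lemma}\label{LAL}
If a problem $Z$ contains all attributes of an $\ell$-complete tree over $(A,F)$, then every tree solving $Z$ has depth at least $\ell\log(4/3)$.
\end{lemma}

\begin{proof}
Choose one element for each complete path of the $\ell$-complete tree. Let $W$ be a set of chosen elements. For a node $v$ of this tree, let $W_v$ be the set of members of $W$ that pass through $v$, and let $h(v)$ be the distance from $v$ to the leaves below it. Put
\[
\Phi(W)=\max_v|W_v|(2/3)^{h(v)}.
\]
We walk down a tree solving $Z$ and let $W$ be the set of chosen elements consistent with the answers. Initially $\Phi(W)=(4/3)^\ell$. While $\Phi(W)>1$, the set $W$ contains two elements with different solutions, so the walk has not ended. It suffices to show that some answer then retains at least half of $\Phi$.

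Let $v$ attain the maximum. It is not a leaf. For an attribute query, take the answer that is more frequent on $W_v$. For a hypothesis, take the counterexample on the attribute labeling $v$. By maximality, each child of $v$ receives at most $2/3$ of $W_v$, and hence at least $1/3$. The surviving child therefore has value at least $\frac13\cdot\frac32\Phi(W)=\frac12\Phi(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tgap}]
(a) Since $m_U(n,k)=O(\log n)$, we have $m_U(2(2Dt+1)^{k+1},k)<t$ for some $t$. Apply Theorem \ref{Tself} with $j=k+1$ and use $L(U)<\infty$.

(b) The upper bound holds by the definition of rank. There are $\ell$-complete trees for all $\ell$, and each has at most $2^\ell-1$ attributes. By Lemma \ref{LAL}, $m_U(n,k)\ge\lfloor\log(n+1)\rfloor\log(4/3)-k$.

(c) Apply Lemma \ref{Llower} with $j=k+1$.

(d) An independent set of $n$ attributes gives an $n$-complete tree. By Lemma \ref{LAL},
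\begin{equation}\label{Elin}
m_U(n,k)+k\ge n\log(4/3).
\end{equation}
Together with $m_U(n,k)\le n$, this proves the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttrade}]
Statement (a) follows from the definition of rank and Theorem \ref{Tgap}(c) with $k=\rho-1$. Statement (c) follows from \eqref{Elin}, because $\log(4/3)>0.41$.

For (b), put $\Lambda=\log n$ and $\lambda=\log(2+q/\Lambda)$. Then $1\le\lambda\le2\Lambda$. Let $K=e_U(n,q)+1$ and $u=\Lambda/K$. Lemma \ref{Llower} with $k=K-1$ and $j=2K$ gives $q\ge K\lfloor 2^{u/2}/(6D)\rfloor$. Hence
\[
2^{u/2}\le6D(1+uq/\Lambda)\le6D(1+u)2^\lambda .
\]
Since $1+u\le3\cdot2^{u/4}$, we obtain $u=O(\lambda)$, that is, $K=\Omega(\Lambda/\lambda)$.

For the upper bound we use the generalized halving algorithm of \cite{Bshouty96}. A problem $Z$ with at most $n$ attributes has at most $M=(n+1)^d$ solutions. If $q<2\ln M$, then $\lambda=O(1)$, and $O(\log n)$ hypotheses suffice by Theorem \ref{Tlocal}.

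Otherwise put $\theta=q/\ln M\ge2$. While at least two solutions remain possible, look for an attribute from $Z$ that takes each value on at least a $1/\theta$ fraction of them. Query it if it exists. If it does not, ask the hypothesis formed by the majority values. An attribute query leaves a nonempty set containing at most a $1-1/\theta$ fraction of the solutions, so there are at most $\theta\ln M=q$ such queries. A counterexample leaves less than a $1/\theta$ fraction, so there are at most $1+\log M/\log\theta$ hypotheses. Finally, $\log M=\Theta(\Lambda)$ and $\lambda=O(\log\theta)$, which gives $K=O(\Lambda/\lambda)$.
\end{proof}

\section{Proofs of Theorems \ref{Trand} and \ref{Tproper}}\label{S7}

\begin{proof}[Proof of Theorem \ref{Trand}]
Put $j=k+1$, $t=2(q+k+1)$, $s=2D$, $b=st+1$, and $r=2b^j$. Then $r\le(12D(q+k+1))^{k+1}$. Suppose that every problem $R$ with $|R|\le r$ is solved by a randomized $(k,q)$-tree. We show that $\rho(U)\le k$.

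First we reduce the supports. For an element $a$ and a teacher $\tau$ for $a$, consider the event that the random tree outputs $R(a)$. The number of possible maps $\tau$ and the size of each tree are bounded in terms of $r$, $k$, and $q$. Whether a given tree belongs to the event depends only on $\tau$ and on the values at $a$ of the attributes in $R$ and in that tree. By (F1), these events have $O(M^d)$ traces on any $M$ trees. Their VC dimension is therefore bounded independently of $R$. By (F3) with $\varepsilon=1/6$, there is a multiset $\mathcal T_R$ of trees, also of size bounded independently of $R$, in which more than half of the trees succeed for every pair $(a,\tau)$.

Let $Z$ be any problem with $n$ attributes. Let $G$ consist of $Z$ and all attributes queried in the multisets $\mathcal T_R$ with $R\subseteq Z$. Then $G\subseteq Q(Z)$ and $|G|=O(n^r)$. By Lemma \ref{Lalg}, it remains to exclude $j$-towers over $(Z,G)$.

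Suppose that such a tower exists, and let $R$ be its set of marks. Choose independent uniform indices $l_1,\ldots,l_j\in[b]$. They select a chain of subtowers ending in an element $a$. We define a teacher for $a$, which keeps a current subtower, initially the whole tower. Below, $\delta$ and $f_1,\ldots,f_b$ are the center and top marks of the current subtower, and $l$ is the next chosen index. On a hypothesis $\sigma$, the teacher acts as follows.
\begin{itemize}
\item If $\sigma$ agrees with $\delta$ on all top marks, the teacher answers $f_l=\lnot\delta(f_l)$ and moves to the $l$th part.
\item Otherwise, let $f$ be the first top mark on which they differ. The teacher answers $f=\delta(f)$ if this is true for $a$, and gives any true answer if it is not.
\end{itemize}
There are at most $k$ moves, so the current subtower always has positive height.

Fix a $(k,q)$-tree. In its \emph{ideal run}, every attribute query $g$ gets the answer $g=\delta(g)$, and every hypothesis of the second kind gets the answer $f=\delta(f)$, whether or not these answers are true. Hypotheses of the first kind are answered as above.

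Call a step of the ideal run \emph{lucky} if $l$ is exceptional for the attribute involved in it. For an attribute query, this is the queried attribute. For a hypothesis or the final output, it is the first top mark on which that map differs from $\delta$, if there is one. At each step, the current subtower and this attribute are determined by the indices already used in moves, while $l$ is still uniform. So each step is lucky with probability at most $s/b$. The probability that some step is lucky is at most $(q+k+1)s/b<1/2$.

If no step is lucky, then the real run coincides with the ideal run, and its output $\sigma$ is wrong. Indeed, if $\sigma$ agrees with $\delta$ on all top marks, it is wrong on $f_l$. Otherwise it is wrong on the first top mark $f$ where they differ, because $f(a)=\delta(f)$. Thus every tree in $\mathcal T_R$ succeeds on the random pair $(a,\tau)$ with probability less than $1/2$. This contradicts the choice of $\mathcal T_R$.
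\end{proof}

\begin{proof}[Proof of Theorem \ref{Tproper}]
For the upper bound, replace each hypothesis that is not proper by at most $\kappa_U(n)$ attribute queries that find a counterexample to it. The inequality $m_U(n,k)\le m_U^p(n,k)$ is clear.

Now let $\Gamma$ be a $(k,q)$-tree with proper hypotheses that solves $Z$, and let $\delta$ be a hypothesis over $Z$ that is not proper. Run $\Gamma$, but replace each hypothesis $\sigma$ by a query to an attribute $f\in Z$ with $\sigma(f)\ne\delta(f)$. The answer is a counterexample either to $\delta$, in which case we stop, or to $\sigma$, in which case we continue in $\Gamma$. At a terminal node we know $Z(a)$, which differs from $\delta$. Thus $q+k$ attribute queries find a counterexample to $\delta$, and $\kappa_U(n)\le m_U^p(n,k)+k$.

If $U\in\mathcal I$, then $\kappa_U$ is bounded, since it suffices to query the attributes of a smallest inconsistent subset of the equations of $\delta$.
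\end{proof}

\section{Proof of Theorem \ref{Tclasses}}\label{S8}

We construct three kinds of systems. All upper bounds below use only attributes of the problem, and all lower bounds allow arbitrary attributes. So the conclusions hold for every access rule.

For $\rho\ge1$, let $U_1^\rho$ have the set of elements $\mathbb N^\rho$. For each nonempty word $v$ over $\mathbb N$ of length at most $\rho$, it has an attribute $f_v$, where $f_v(u)=1$ if and only if $v$ is a prefix of $u$.

\begin{lemma}\label{Lwords}
The system $U=U_1^\rho$ belongs to $\mathcal C$, has rank $\rho$, and satisfies $m_U(n,\rho-1)=\Theta(n^{1/\rho})$.
\end{lemma}

\begin{proof}
Let $v$ be the longest known prefix of the unknown element, initially empty. Let $W$ be the set of attributes of the problem whose words properly extend $v$. All other values are determined by $v$. The \emph{default hypothesis} uses these values and assigns $0$ to all of $W$. Any counterexample to it lengthens $v$. Thus $m_U(n,\rho)=0$, and $U\in\mathcal C$ by Lemma \ref{LAL}.

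Take $s=1$ and $b=t+1$. The set $[b]^\rho$ forms a $\rho$-tower for any finite $G$ containing its marks. The subtower below a word $v$ has top marks $f_{v1},\ldots,f_{vb}$, and its center equals $1$ exactly on the attributes of the prefixes of $v$. By Lemma \ref{Ladv}, $m_U(2(t+1)^\rho,\rho-1)\ge t$. This proves the lower bound and determines the rank.

For the upper bound, put $\theta=n^{1/\rho}$. While $W\ne\emptyset$ and fewer than $\rho-1$ hypotheses have been used, proceed as follows. Group the members of $W$ by their shortest prefix whose attribute lies in $W$. For each group with more than $|W|/\theta$ members, query the attribute of this prefix. There are fewer than $\theta$ such groups.

If some answer is $1$, then $v$ becomes longer. If not, ask the default hypothesis. Any counterexample lies in one of the smaller groups, so $v$ becomes longer and $|W|$ falls by a factor of at least $\theta$. There are at most $\rho$ such phases. After $\rho-1$ hypotheses we have $|W|\le\theta$, and we query all of $W$. The total number of attribute queries is at most $(\rho+1)\theta$.
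\end{proof}

For $\rho\ge1$, let the elements of $U_2^\rho$ be the unions of at most $\rho$ closed bounded intervals of $\mathbb R$, where an interval may be a single point. Let the elements of $U_2^0$ be the rays $(-\infty,y]$. In both cases, the attributes test membership of points of $\mathbb R$. The algorithm below is standard (compare \cite{Beygelzimer16}).

\begin{lemma}\label{Lint}
The system $U=U_2^\rho$ belongs to $\mathcal D\setminus\mathcal C$ and has rank $\rho$. If $k<\rho$, then $m_U(n,k)\ge n-k$.
\end{lemma}

\begin{proof}
The system has VC dimension $\max\{1,2\rho\}$. Bisection on one endpoint gives complete trees of every depth. For $\rho=0$, binary search solves every problem with $O(\log n)$ queries.

Let $\rho\ge1$, and add two fictitious points with value $0$ at the two ends of the problem. We maintain the condition that consecutive known points with different values have no point of the problem between them. The hypothesis gives each unknown point the common value of its two known neighbors. A counterexample adds two changes of value, and two binary searches restore the condition. After $\rho$ counterexamples all $2\rho$ possible changes are known, and the problem is solved. Hence $m_U(n,\rho)=O(\log n)$.

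For the lower bound, take a problem with $n$ points. The adversary keeps a set $P$ of points declared positive, initially empty, and answers all queries according to $P$. The only exception is a hypothesis that is true for $P$. In that case it adds to $P$ a point of the problem not mentioned in any earlier answer, and returns this point as a counterexample. After fewer than $n$ queries, of which at most $k<\rho$ are hypotheses, some point $x$ of the problem is still unmentioned. Both $P$ and $P\cup\{x\}$ are then elements of $U$ consistent with all answers.
\end{proof}

The elements of $U_3$ are the wedges
\[
\{(x,y)\in\mathbb R^2:|x-p|\le\lambda y\},\qquad p\in\mathbb R,\ \lambda>0,
\]
and its attributes test membership of points of the plane.

\begin{lemma}\label{Lwedge}
The system $U_3$ belongs to $\mathcal D$ and has infinite rank.
\end{lemma}

\begin{proof}
Each wedge is an intersection of two half-planes, so $U_3\in\mathcal D$. Fix $j$ and $t$, and put $s=1$ and $b=t+1$. Let $0<\varepsilon<1/(8b)$ be a number to be chosen later. For a word $v\in[b]^i$ with $0\le i\le j$, put
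\[
x_v=\sum_{h=1}^{i}v_h\varepsilon^h,\qquad J_v=[x_v,\ x_v+2b\varepsilon^{i+1}].
\]
If $v$ has length $i-1$, then $J_{v1},\ldots,J_{vb}$ lie in $J_v$ and are separated by gaps of length at least $3\varepsilon^i/4$. Let the problem $R$ consist of the points $(x_v,\varepsilon^{|v|})$ for all nonempty $v$. Then $|R|\le2b^j$.

Suppose that a tree of $t$-cost less than $j$ solves $R$. Let $G$ consist of $R$ and the attributes queried in this tree. The size of $G$ is bounded in terms of $j$ and $t$ alone. We will find $\lambda\in[2b\varepsilon,1/4)$ for which the wedges with parameters $(x_u,\lambda)$, $u\in[b]^j$, form a $j$-tower over $(R,G)$.

For fixed $\lambda$, the attribute $(x,y)$ tests whether $|x-p|\le\lambda y$. Consider a word $v$ of length $i-1$, where $1\le i\le j$. Condition (T1) for this attribute and the subtower below $v$ holds in each of the following cases.
\begin{itemize}
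\item If $\lambda y<\varepsilon^i/4$, then the attribute is nonzero on at most one of the intervals $J_{vl}$. We give the center the value $0$.
\item If $\lambda y\ge\varepsilon^i/4$ and $\lambda y\notin\{|x-p|:p\in J_v\}$, then the attribute is constant on $J_v$. We give the center this constant value.
\end{itemize}
In the remaining case, $\lambda y$ is at least $\varepsilon^i/4$ and lies in a fixed interval of length at most $2b\varepsilon^i$. The corresponding values of $\log\lambda$ lie in an interval of length at most $\log(1+8b)$.

The total length excluded in this way, over all attributes from $G$ and all words $v$, is bounded in terms of $j$ and $t$. The available range of $\log\lambda$ has length $\log(1/(8b\varepsilon))$. If $\varepsilon$ is small enough in terms of $j$ and $t$, some $\lambda$ is therefore not excluded.

For this $\lambda$, take the points $(x_{vl},\varepsilon^i)$ as the top marks below $v$. Their center values are $0$ because $\lambda<1/4$. The $l$th mark equals $1$ on $J_{vl}$ because $\lambda\ge2b\varepsilon$. So (T2) also holds, and we have a contradiction with Lemma \ref{Ladv}.

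Thus $m_{U_3}(2(t+1)^j,j-1)\ge t$ for all $j$ and $t$, and the rank is infinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tclasses}]
A system outside $\mathcal D$ has infinite rank by Theorem \ref{Tgap}(d). A system in $\mathcal C$ has finite rank by Theorem \ref{Tlocal}. This rank is not $0$: otherwise Theorem \ref{Tgap}(a) would bound the number of solutions of all problems by a constant, which is impossible when $F$ is infinite. So every infinite system belongs to a row of Table \ref{tab}.

Lemmas \ref{Lwords}, \ref{Lint}, and \ref{Lwedge} realize the first three rows with all listed ranks. The system of all two-valued functions on $\mathbb N$ realizes the fourth. The last statement follows from Lemmas \ref{Lwords} and \ref{Lint} with $\rho=k+1$.
\end{proof}

\section{Conclusions}\label{S9}

Counting attribute queries and hypotheses separately refines the known finite classification of infinite binary information systems into an infinite hierarchy. With at least $\rho(U)$ hypotheses, logarithmically many attribute queries suffice. With $k<\rho(U)$ hypotheses, $\Omega(n^{1/(k+1)})$ are necessary, and this exponent is optimal.

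Our bounds concern the number of queries only, and we make no claim about the time needed to construct the trees. We have also not determined which orders of growth between $n^{1/(k+1)}$ and $n$ occur for $1\le k<\rho(U)$.

\end{document}
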